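# The Euclidean Earth Mover's Distance Kernel Is Universal: Uniformly for Bags with Bounded Densities, in Probability for All Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bag-level learning with the earth mover's distance (EMD) kernel $e^{-\gamma\,\mathrm{EMD}}$. Bags are distributions over a compact subset of $\mathbb R^d$, $d\ge2$, and the ground distance is Euclidean. Doran, Latham and Ray asked whether this kernel is universal. It is not positive definite in general, so the usual Hilbert space arguments do not apply. We prove two universality theorems for finite kernel expansions. Both hold at every fixed bandwidth, with expansions centered at finite bags inside any prescribed ball. First, the expansions uniformly approximate every continuous function on any compact set of bags with uniformly bounded densities. Second, under an arbitrary distribution over arbitrary bags, they approximate every measurable function in probability. As a consequence, empirical risk minimization with a single EMD kernel is Bayes consistent as the number of bags and the number of instances per bag grow. We do not settle uniform approximation on the whole space of bags, but we obtain it after arbitrarily small noise is added to the instances.

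## 1 Introduction

Images, documents and molecules are often described by collections of feature vectors. In multiple-instance learning such a collection is a "bag," its members are "instances," and the task is to label bags. Doran *et al.* [2016] model each bag as a distribution over instances. They study generalized multiple-instance (GMI) concepts, in which the label depends on which types of instances a bag hits and misses. They show that the kernel built from the maximum mean discrepancy (MMD) represents every such concept, because it is universal [Christmann and Steinwart, 2010].

In their experiments, the kernel built from the EMD [Rubner *et al.*, 2000] did slightly better than the MMD kernel, though not significantly so. They asked whether it is universal too. The standard proofs embed the bags into a Hilbert space and expand the kernel in a power series. For the EMD in two or more dimensions, the required embedding does not exist [Naor and Schechtman, 2007]. Later universality theorems for transport kernels therefore work on the line, or replace the EMD by a Hilbertian substitute [Bui *et al.*, 2018; Meunier *et al.*, 2022; Bachoc *et al.*, 2023].

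Here we analyze the Euclidean EMD kernel itself, on compact instance spaces in every dimension $d\ge2$ and at every fixed bandwidth. We first show that it is uniformly universal on compact sets of bags with densities, provided those densities are uniformly bounded on one ball.

Next, we drop all assumptions on the bags, which may be discrete, continuous, fractal or mixed. For every distribution over bags, the kernel is uniformly universal on a compact set of probability arbitrarily close to one.

Finally, we deduce that a fixed EMD kernel supports Bayes-consistent classification when bags are observed through samples of growing size.

The proofs rest on the structure of optimal transport plans. Differentiating the kernel with respect to the weight of an atom multiplies it by a transport price. We place atoms in a thin cone at widely separated scales, so that the price read at one scale is not disturbed by the larger scales. The differentiation can then be repeated, and it produces an algebra of features that determine the bag.

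## 2 Bags, Landmarks and the EMD Kernel

Let $\mathcal X\subset\mathbb R^d$ be a compact instance space, with $d\ge2$. The space of bags is the set $\mathscr P(\mathcal X)$ of Borel probability measures, which is compact in the weak topology. That topology is metrized by the EMD,
$$W(\mu,\nu)=\min_{\pi}\int|y-z|\,d\pi(y,z),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. Fix a bandwidth $\gamma>0$ and write $k_\nu(\mu)=e^{-\gamma W(\mu,\nu)}$.

A positive-definite kernel is universal exactly when its finite expansions are uniformly dense in the continuous functions. This formulation also makes sense for an indefinite kernel, and we use it with a restricted supply of centers.

**Definition 1** (Landmarks). *Fix an open ball $U\subset\mathbb R^d$. A* landmark *is a finitely supported probability measure on $U$. Let $V$ be the linear span of the functions $k_\nu$ as $\nu$ ranges over landmarks.*

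The ball may be arbitrarily small. If $\mathcal X$ has interior, we may take $U\subset\mathcal X$, so that landmarks are themselves bags. Since $\|k_\nu-k_{\nu'}\|_\infty\le\gamma W(\nu,\nu')$, any family whose closure contains the landmarks serves equally well. Examples are unweighted finite bags and bags with smooth densities.

## 3 Universality of the EMD Kernel

### 3.1 Main Results

Both theorems hold for every $\gamma$ and every $U$ in the setting of Section 2.

**Theorem 1.** *Let $\mathcal K\subset\mathscr P(\mathcal X)$ be a compact set of bags that have Lebesgue densities. Suppose these densities are bounded on $U$ by a common constant. Then $V$ is uniformly dense in $C(\mathcal K)$.*

For example, $\mathcal K$ may consist of all bags whose density is at most a given constant. If the bags all miss $U$, no bound on their densities is needed.

**Theorem 2.** *Let $D$ be any Borel probability measure on $\mathscr P(\mathcal X)$. Every real Borel function on $\mathscr P(\mathcal X)$ is a limit in $D$-probability of elements of $V$. Moreover, for each $\delta>0$ there is a compact set $\mathcal K$ with $D(\mathcal K)>1-\delta$ such that $V$ is uniformly dense in $C(\mathcal K)$.*

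Sections 3.2–3.4 develop the common tools, and Section 3.5 completes both proofs.

### 3.2 Transport Prices

Fix a viewpoint $x\in U$ and a unit vector $e$. For an instance $y\ne x$, put
$$r=|y-x|,\qquad u=(y-x)/r,\qquad a=\langle u,e\rangle .$$
For $z\ne x$, put $\theta_z=(z-x)/|z-x|$ and
$$g_z(y)=\frac{|y-x|-|y-z|}{|z-x|}\in[-1,1].$$
Convexity of the norm and the inequality $|y-z|\le(r^2+|y-z|^2)/(2r)$ give
$$\langle u,\theta_z\rangle-\frac{|z-x|}{2r}\le g_z\le\langle u,\theta_z\rangle. \tag{1}$$
By convexity, $g_z$ does not increase as $z$ moves away from $x$ along a ray. For fixed $|z-x|$, it is 1-Lipschitz in $\theta_z$. Hence
$$g_{z'}\le g_z+|\theta_z-\theta_{z'}|\quad\text{whenever }|z-x|\le|z'-x|. \tag{2}$$

Let $\nu$ be a landmark with an atom at $x$. Assign a price $q_z$ to each other atom $z$, and define the gains $G_x=0$ and $G_z=|z-x|(g_z-q_z)$. Kantorovich duality [Villani, 2009, Theorem 5.10] states that
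$$W(\mu,\nu)=\max_q\Big\{\int\big(r-\max_zG_z\big)\,d\mu-\sum_{z\ne x}\nu\{z\}\,|z-x|\,q_z\Big\}.$$
It also states that, for optimal prices, an optimal plan sends each instance only to atoms of maximal gain. Every atom receives mass, so optimal prices lie in $[-1,1]$.

Let $\mathrm{pr}_z(\mu,\nu)$ be the largest optimal price of $z$. The right derivative of a maximum of affine functions over a compact set is the largest slope among the maximizers. Therefore
$$\frac{k_\nu-k_{\nu+\omega(\delta_x-\delta_z)}}{\gamma\,\omega\,|z-x|}\longrightarrow k_\nu\,\mathrm{pr}_z(\cdot,\nu)\qquad(\omega\downarrow0). \tag{3}$$
The convergence holds at every bag, and the quotients are bounded by 1 in absolute value.

### 3.3 Features That Determine a Bag

For a function $f$ on instances and a level $s\in(0,1)$, an *$s$-quantile* of $f$ is a number $p$ with $\mu\{f<p\}\le s\le\mu\{f\le p\}$. The largest one is $Q_f(s)=\inf\{t:\mu\{f\le t\}>s\}$, and it is the only one for all but countably many $s$. We write $Q=Q_a$.

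Let $\mu^t$ be the conditional distribution of the instance given $a=t$. Decompose the law of $a$ as $\rho(t)\,dt+\sigma$, with $\sigma$ singular. The measure $\sigma$ is carried by the Lebesgue-null set $Z$ where the distribution function of $a$ has no finite derivative.

**Lemma 1.** *For every $D$, one can choose $x\in U$ and $e$ so that $D$-almost every bag $\mu$ satisfies:*

*(a) $\int r^{-3/2}d\mu<\infty$ and $\mu\{|a|=1\}=0$;*

*(b) $\mu^t$ is a Dirac mass for $\sigma$-almost every $t$.*

*Proof.* We show that almost every $(x,e)$ works. Part (a) follows from Fubini's theorem, since $d\ge2$.

For (b), take disjoint closed balls $B,B'$ with rational centers and radii, and set
$$\Theta(y)=\liminf_{n\to\infty}\ n\,\mu\{y'\in B':|a(y')-a(y)|<1/n\}.$$
Fix $y\in B$. Let $\Omega$ be the open set of $(x,e)$ with $x\notin B\cup B'$ and $e\ne\pm u$. For $y'\in B'$, with distance $r'$ and direction $u'$ from $x$, consider $H(x,e)=a(y)-a(y')$.

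This function has no critical zero in $\Omega$. At a zero, its gradient in $e$ along the sphere is $u-u'$. If $u=u'$, then $r\ne r'$, and its gradient in $x$ is $(1/r'-1/r)(e-au)\ne0$.

By compactness, $\{|H|<1/n\}$ has measure $O(1/n)$ within each compact subset of $\Omega$, uniformly in $y'\in B'$. Fubini's theorem and Fatou's lemma show that $\Theta(y)<\infty$ almost everywhere on $\Omega$. Now $\Theta$ is jointly Borel in $(\mu,y,x,e)$. So for almost every $(x,e)$ and $D$-almost every $\mu$, it is finite $\mu$-almost everywhere on $B$, for all pairs $B,B'$ that avoid $x$.

The singular part of the law of $a$ under $\mu|_{B'}$ is $\mu^t(B')\,\sigma(dt)$. It is carried by the points where this law has infinite symmetric derivative. We have just shown that these points form a null set for $\mu^t(B)\,\sigma(dt)$. Thus $\mu^t(B)\mu^t(B')=0$ for $\sigma$-almost every $t$ and all such pairs. Since $\mu\{x\}=0$, this proves (b). □

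We call a bag *generic* if it satisfies (a) and (b). A level $s$ is *singular* for $\mu$ if $Q(s)\in Z$, and *regular* otherwise. At almost every regular level, with $t=Q(s)$, we have $\mu\{a\le t\}=s$ and $Q'(s)=1/\rho(t)\in(0,\infty)$. At almost every singular level, $Q'(s)=0$.

**Definition 2** (Features). *Let $\xi$ range over a countable dense subset of $e^\perp$, and $K$ over the positive rationals. Put*
$$b_\xi=\langle u,\xi\rangle-\frac{1-a^2}{2r}.$$
*The* features *of a generic bag at level $s$ are $t=Q(s)$, $Q'(s)$, $M_\xi(s)=\int b_\xi\,d\mu^t$, and $P_{\xi,K}(s)$. At a singular level $P_{\xi,K}=0$. At a regular level it is the solution $P$ of*
$$\int\min\{P,\ M_\xi(s)+K/\rho(t)-b_\xi\}\,d\mu^t=0. \tag{4}$$

The left side of (4) is concave and nondecreasing in $P$, with limits $-\infty$ and $K/\rho(t)>0$. So the solution exists and is unique. The features are defined for almost every $s$. They can be taken jointly Borel in $(\mu,s)$, because $\rho$ and $\mu^t$ are limits over shrinking intervals.

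**Lemma 2.** *A generic bag is determined by the functions $Q$, $M_\xi$ and $Q'P_{\xi,K}$, given at almost every level.*

*Proof.* The function $Q$ gives the law of $a$, hence $\rho$ and $Z$. At a singular level, $\mu^t$ is a Dirac mass, so $M_\xi$ gives the law of $b_\xi$ under $\mu^t$.

At a regular level, (4) says that $c=M_\xi+K/\rho-P_{\xi,K}$ solves
$$\int(c-b_\xi)_+\,d\mu^t=K/\rho(t).$$
As a function of $c$, the left side is continuous and strictly increasing wherever it is positive. Varying $K$ therefore determines this function, and its right derivative is the distribution function of $b_\xi$.

Varying $\xi$ now gives the characteristic function of the vector $(u-ae,\ (1-a^2)/(2r))$ under $\mu^t$ on a dense set. When $a=t\in(-1,1)$, this vector determines the instance. Hence almost every $\mu^t$ is determined, and so is $\mu$. □

We will read the features using two probe points,
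$$z_1=x+\epsilon^2e,\qquad z_2=x+\epsilon\,\frac{e+\epsilon\xi}{|e+\epsilon\xi|}.$$
Write $h=g_{z_1}$ and $g=g_{z_2}$. Below, $C$ denotes constants depending only on $\mathcal X$, $x$ and $\xi$. By (1) and (2),
$$0\le a-h\le\frac{\epsilon^2}{2r},\qquad |g-a|\le\frac{C\epsilon}{r},\qquad g\le h+C\epsilon. \tag{5}$$
Taylor expansion shows that $(g-a)/\epsilon\to b_\xi$ uniformly on compact subsets of $\mathcal X\setminus\{x\}$. Thus $b_\xi$ is the parallax between the probes, and it carries the information about the distance $r$.

**Lemma 3.** *Let $\mu$ be generic.*

*(a) Almost every regular level $s$ has the following property, where $t=Q(s)$. Let $\epsilon\to0$ along a sequence. Let $\beta_\epsilon$ be Borel functions with $r\beta_\epsilon$ uniformly bounded, converging to a continuous $\beta$ uniformly on compact subsets of $\mathcal X\setminus\{x\}$. Then*
$$\mu\{a\le t+\epsilon\beta_\epsilon\}=s+\epsilon\rho(t)\int\beta\,d\mu^t+o(\epsilon),$$
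*and the same holds with $<$ in place of $\le$.*

*(b) In $L^1(0,1)$, we have $(Q_g-Q)/\epsilon\to M_\xi$ and $(Q_h-Q)/\epsilon\to0$.*

*Proof.* (a) For all positive integers $J,n$, fix a finite Borel partition of $\{r\ge2^{-J}\}$ into cells of diameter below $1/n$. Also let $A_j=\{2^{-j-1}\le r<2^{-j}\}$. For almost every $t$, and each of these countably many cells and annuli $A$, the function $t'\mapsto\mu(A\cap\{a\le t'\})$ has derivative $\rho(t)\mu^t(A)$ at $t$. Squeezing $\beta_\epsilon$ between constants on each cell gives the claimed first-order increment for the part of $\mu$ in $\{r\ge2^{-J}\}$.

It remains to control the mass near $x$. Put
$$N_j(t)=\sup_{\zeta>0}\ \zeta^{-1}\mu(A_j\cap\{|a-t|\le\zeta\}).$$
The annulus $A_j$ contributes $O(\epsilon\,2^jN_j(t))$ to the increment on either side. By the Hardy–Littlewood inequality, $\{t:2^jN_j(t)>2^{-j/4}\}$ has Lebesgue measure $O(2^{5j/4}\mu(A_j))$. This is summable by Lemma 1(a). The Borel–Cantelli lemma gives $\sum_{j\ge1}2^jN_j(t)<\infty$ almost everywhere, so we may let $J\to\infty$. A Lebesgue-null set of values $t\notin Z$ corresponds to a null set of levels.

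(b) We have the standard contraction $\|Q_f-Q_{f'}\|_{L^1}\le\|f-f'\|_{L^1(\mu)}$. Also $(g-a)/\epsilon\to b_\xi$ and $(h-a)/\epsilon\to0$ in $L^1(\mu)$, by (5). So it suffices to prove, for each $\beta\in L^1(\mu)$, that
$$\frac{Q_{a+\epsilon\beta}(s)-Q(s)}{\epsilon}\longrightarrow\int\beta\,d\mu^{Q(s)}\quad\text{in }L^1(ds).$$
Both sides are 1-Lipschitz in $\beta$. We may therefore treat regular and singular levels separately, each with a dense class of bounded functions $\beta$. For such $\beta$ the quotient is bounded, so convergence almost everywhere suffices.

At regular levels, take $\beta$ continuous and apply (a) to $c-\beta$ for constants $c$.

At singular levels, take $\beta=\varphi(a)+\beta_1$. Here $\varphi$ is Lipschitz, and $\beta_1$ is bounded and vanishes outside $a^{-1}(F)$ for a compact $F$ disjoint from $Z$. These functions are dense, because by Lemma 1(b) every $\beta$ agrees almost everywhere on $a^{-1}(Z)$ with a function of $a$. If $t=Q(s)\in Z$, then for small $\epsilon$ and all $t'$ near $t$,
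$$\{a+\epsilon\beta\le t'+\epsilon\varphi(t')\}=\{a\le t'\}.$$
The quotient then equals $\varphi(t)=\int\beta\,d\mu^t$. □

### 3.4 Reading a Feature in the Presence of Other Atoms

Let $\eta<1$ be positive and smaller than the distance from $x$ to $\partial U$. Let $\mathcal N(s,\eta)$ be the set of landmarks with mass at least $s$ at $x$, whose other atoms satisfy $|z-x|<\eta$ and $|\theta_z-e|<\eta$.

**Definition 3** (Shielding). *Let $0<s<s'\le1$, $\Delta=(s'-s)/4$ and $t=Q(s)$. A bag is $\eta$*-shielded *on $(s,s')$ if one of the following holds:*

*(G) $Q(s+2\Delta)>t+6\sqrt\eta$ and $\mu\{r<\sqrt\eta\}<\Delta$;*

*(A) $\mu\{a<t\}<s$, $\ \mu\{a\le t\}\ge s+2\Delta$, and $\mu\{0<|a-t|\le6\sqrt\eta\}+\mu\{r<\sqrt\eta\}<\Delta$.*

For a generic bag and all but countably many $s$, shielding holds for every $s'$ once $\eta$ is small enough. Indeed, (G) applies if $Q(s+2\Delta)>t$. Otherwise $t$ is an atom of the law of $a$, and (A) applies unless $s=\mu\{a<t\}$.

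Given $\nu\in\mathcal N(s',\eta)$, form $\nu[\tilde s,m]$ by splitting the atom at $x$: leave mass $\tilde s$ at $x$, move mass $m$ to $z_1$, and move the rest to $z_2$. For $0<\tau<\Delta$ and $i\in\{0,1\}$, consider the prices
$$p^\circ=\mathrm{pr}_{z_1}(\mu,\nu[s,\tau]),\quad q^{(i)}=\mathrm{pr}_{z_2}(\mu,\nu[s+i\epsilon,0]),\quad p^{(K)}=\mathrm{pr}_{z_1}(\mu,\nu[s,K\epsilon]).$$
For small $\epsilon$, these landmarks all belong to $\mathcal N(s,\eta)$. The next lemma shows that what the prices reveal does not depend on $\nu$.

**Lemma 4.** *For each generic $\mu$, the following holds at almost every level $s$. If $\mu$ is $\eta$-shielded on $(s,s')$ and $\nu\in\mathcal N(s',\eta)$, then:*

*(a) for all small $\tau$, and then all small $\epsilon$, the price $p^\circ$ is an $s$-quantile of $h$, and $q^{(i)}$ is an $(s+i\epsilon)$-quantile of $g$;*

*(b) if $s$ is regular, then $(p^{(K)}-Q(s))/\epsilon\to P_{\xi,K}(s)$.*

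*Proof.* Fix any optimal plan and any optimal prices for one of the three landmarks. Call its atoms among $x,z_1,z_2$ *inner* and the others *outer*. Let $\lambda\le\mu$ be the part of the bag sent to inner atoms, which has mass at least $s'$. Write $p,q$ for the prices of $z_1,z_2$. The inner gains are $0$, $\epsilon^2(h-p)$ and $\epsilon(g-q)$, with the second omitted when $z_1$ has no mass.

*Step 1: outer atoms.* Take $\epsilon$ so small that $|\theta_{z_2}-e|<\eta$ and $2\epsilon\le\eta|z-x|$ for each outer $z$. Inner gains are at most $2\epsilon$, so $\lambda$ is carried by $\{g_z\le q_z+\eta\}$. By (1), it is carried by
$$\{a\le q_z+3\sqrt\eta\}\cup\{r<\sqrt\eta\}. \tag{6}$$
Comparing masses gives $q_z\ge Q(s+2\Delta)-3\sqrt\eta$. An instance sent to $z$ has $g_z\ge q_z$, so by (2) it satisfies $\min(g,h)\ge Q(s+2\Delta)-5\sqrt\eta$. In case (G), it follows that
$$\lambda=\mu\quad\text{on }\{\min(g,h)<t+\sqrt\eta\}. \tag{7}$$

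In case (A), Lemma 1(b) shows that the mass of $\{a=t\}$ sits at one point $y_0$. Instances sent to outer atoms have $a\ge h\ge t-5\sqrt\eta$. So if $y_0$ sends nothing to them, then $\lambda\{a\le t\}\ge s+\Delta$. If $y_0$ does send mass to an outer $z$, then $q_z\le g_z(y_0)\le t+\eta$, and (6) again gives $\lambda\{a\le t\}\ge s+\Delta$.

*Step 2: levels inside an atom.* Suppose $\mu\{a<t\}<s<\mu\{a\le t\}$, and let $y_0$ be the point carrying the mass of $\{a=t\}$. In both cases of Step 1, $\lambda\{a\le t\}\ge s+c$, where $c=\min\{\Delta,\mu\{a\le t\}-s\}$. Let $\tau<c$.

Order the inner atoms as $x\prec z_1\prec z_2$. A later gain minus an earlier one is a constant plus a positive multiple of $h$, $g$ or $g-\epsilon h$. All three functions converge pointwise to $a$. Consequently, up to mass $o(1)$:

- an atom whose gain at $y_0$ is below that of a later atom receives only instances with $a<t$;
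- an atom whose gain at $y_0$ is below that of an earlier atom receives only instances with $a>t$.

Since $\mu\{a<t\}<s$, the atom $x$ has maximal inner gain at $y_0$ for small $\epsilon$. So does $z_2$, since otherwise $\lambda\{a\le t\}\le s+\tau+o(1)$. If $z_1$ has mass $\tau$, it is tied with both, since otherwise it would receive mass $o(1)$. Thus $q^{(i)}=g(y_0)$ and $p^\circ=h(y_0)$. For small $\epsilon$ these are the required quantiles.

*Step 3: the remaining levels.* Apart from countably many levels, we are left with those where $Q(s+\tau)>t$ for every $\tau>0$. These include the regular levels. Here (G), and hence (7), must hold.

For $\nu[\tilde s,0]$ with $\tilde s=s+i\epsilon$, the mass sent to $x$ lies in $\{g\le q\}$. By (7), it includes all of $\{g<\min(q,t+\sqrt\eta)\}$. For small $\epsilon$ we have $Q_g(\tilde s)\le Q(\tilde s)+C\epsilon<t+\sqrt\eta$. Hence $q$ is an $\tilde s$-quantile of $g$.

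For $\nu[s,m]$ with $m>0$, counting the mass sent to $x$, to $\{x,z_1\}$ and to $z_1$ gives
$$\lambda\{h<p,\ g<q\}\le s\le\mu\{h\le p,\ g\le q\}, \tag{8}$$
$$\lambda\{g<q+\epsilon(h-p)_+\}\le s+m\le\mu\{g\le q+\epsilon(h-p)_+\}, \tag{9}$$
$$m\le\mu\{h\ge p,\ g\le q+2\epsilon\}. \tag{10}$$
By (5), (7) and (8), the set $\{h<\min(p,\,q-C\epsilon,\,t+\sqrt\eta)\}$ has mass at most $s$. Since $Q_h(s)\le t$, we obtain
$$\min(p,\ q-C\epsilon)\le Q_h(s). \tag{11}$$

Now take $m=\tau$. Once $\mu\{r<\sqrt\epsilon\}<\tau/2$, (5) and (9) give $q\ge Q(s+\tau/2)-C\sqrt\epsilon$. When $\sqrt\epsilon$ is small compared with $Q(s+\tau/2)-t$, (11) forces $p\le Q_h(s)$. Together with (8), this proves (a).

*Step 4: part (b).* Take $m=K\epsilon$, and write $p=t+\epsilon P_\epsilon$ and $q=t+\epsilon R_\epsilon$. We use Lemma 3(a) throughout. An intersection of sets of the form considered there corresponds to a minimum of the functions $\beta_\epsilon$.

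The right side of (8) bounds $P_\epsilon$ and $R_\epsilon$ from below. The left side of (9), with (7), bounds $R_\epsilon$ from above, say by $L_0$. For fixed $L$,
$$\mu\{h\ge t+L\epsilon,\ g\le t+(L_0+2)\epsilon\}=\epsilon\rho(t)\int(L_0+2-b_\xi-L)_+\,d\mu^t+o(\epsilon).$$
For large $L$ this is below $K\epsilon$, so (10) bounds $P_\epsilon$ from above.

Let $(P,R)$ be a subsequential limit of $(P_\epsilon,R_\epsilon)$. By (7), we may replace $\lambda$ with $\mu$ in (8) and (9). The term $(h-p)_+$ tends to $(a-t)_+$, which vanishes $\mu^t$-almost everywhere. Lemma 3(a) therefore turns (8) and (9) into
$$\int\min(P,R-b_\xi)\,d\mu^t=0,\qquad \rho(t)\,(R-M_\xi(s))=K.$$
By (4), $P=P_{\xi,K}(s)$. □

### 3.5 Multiplying Features

Both proofs use the same induction step. Suppose a function $\Pi$ of the bag has the property that $k_{\nu'}\Pi$ lies in a given closure of $V$ for every $\nu'\in\mathcal N(s,\eta)$. Let $\nu\in\mathcal N(s',\eta)$. By (3), that closure also contains
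$$k_{\nu[s,\tau]}\,p^\circ\,\Pi,\qquad k_{\nu[s+i\epsilon,0]}\,q^{(i)}\,\Pi,\qquad k_{\nu[s,K\epsilon]}\,p^{(K)}\,\Pi.$$
Call the first function $F^\circ$. Let $F$ be one of the others, and let $v$ be the price it contains. For small $\epsilon$, their landmarks are within $\tau\epsilon$ of each other in the EMD. Hence
$$\Big|\frac{F-F^\circ}{\epsilon}-k_{\nu[s,\tau]}\,\frac{v-p^\circ}{\epsilon}\,\Pi\Big|\le\gamma\tau|\Pi|. \tag{12}$$
Also $k_{\nu[s,\tau]}\to k_\nu$ uniformly as $\epsilon\to0$.

*Proof of Theorem 1.* By the Hahn–Banach theorem, it suffices to rule out a nonzero finite signed measure $\Lambda$ on $\mathcal K$ that annihilates $V$. Given such a measure, normalize $D=|\Lambda|$ and choose $(x,e)$ by Lemma 1. We work with the closure of $V$ in $L^1(D)$, which $\Lambda$ also annihilates. Let $\epsilon$ run through a sequence tending to zero, so that all the quantiles involved are unique at almost every level.

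*Uniform shielding.* For each bag in $\mathcal K$ the law of $a$ has a density, so almost every level is regular. Moreover,
$$\sup_{\mu\in\mathcal K}\Big(\mu\{r<\zeta\}+\sup_t\mu\{|a-t|\le\zeta\}\Big)\to0\qquad(\zeta\to0).$$
Otherwise a weak limit in $\mathcal K$ would charge $x$ or a level set of $a$.

Thus $Q(s+\tau)-Q(s)$ has a positive lower bound depending only on $\tau$. A single $\eta$ therefore gives (G) for all bags and all pairs with $s'-s$ bounded below. Also, the thresholds on $\epsilon$ in Step 3 of Lemma 4, for $p^\circ$ and $q^{(0)}$, are uniform in $\mu$ and $s$. So for fixed $\nu$ and $\tau$ and all small $\epsilon$, every bag has $p^\circ=Q_h(s)$ and $q^{(0)}=Q_g(s)$ for almost every $s$ in the range considered.

*Uniform bounds.* The density bound on $U$ makes $\int r^{-1}d\mu$ uniformly bounded. Hence $\|Q_g-Q_h\|_{L^1}/\epsilon$ is uniformly bounded. We claim that, for levels in a compact subinterval of $(0,s')$, there is also a constant $L$ with
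$$0\le p^{(K)}-Q_h(s)\le L\epsilon \tag{13}$$
for all bags, almost all such levels and all small $\epsilon$.

The lower bound follows from (8). Suppose the upper bound fails, and put $t_h=Q_h(s)$. Then (11) gives $q\le t_h+C\epsilon$. By (5) and (10), the set
$$\{r\le r_L,\ \ 0\le a-t_h\le C'\epsilon/r\},\qquad r_L=C/(L-C-2),$$
has mass at least $K\epsilon$, where $C'$ does not depend on $L$.

The uniform estimate above and (5) keep $t_h$ away from $\pm1$. So the directions with $0\le a-t_h\le\zeta$ have spherical measure $O(\zeta)$. For large $L$ the set lies in $U$, and its mass is
$$O\Big(\int_0^{r_L}\frac{\epsilon}{r}\,r^{d-1}\,dr\Big)=O(\epsilon\,r_L^{d-1}).$$
This is less than $K\epsilon$ for large $L$, which proves (13).

*Products.* Let $J_1<\dots<J_n$ be disjoint compact intervals in $(0,1)$, and put $s_j=\min J_j$ and $s_{n+1}=1$. Choose features $\ell_j$ among $Q$, $M_\xi$ and $P_{\xi,K}$. The functions $\bar\ell_j=\int_{J_j}\ell_j(s)\,ds$ are bounded, by the estimates above. Choose $\eta$ to shield all bags on $(s,s_{j+1})$ for every $j$ and every $s\in J_j$.

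We show by induction on $j$ that $k_\nu\bar\ell_1\cdots\bar\ell_j$ lies in the closure for every $\nu\in\mathcal N(s_{j+1},\eta)$. The case $j=0$ is immediate. For the step, take $\Pi=\bar\ell_1\cdots\bar\ell_{j-1}$. Integrate $F^\circ$ over $s\in J_j$ if $\ell_j=Q$. Otherwise integrate $(F-F^\circ)/\epsilon$, with $v=q^{(0)}$ or $v=p^{(K)}$. Let $\epsilon\to0$ and then $\tau\to0$. By (12), Lemmas 3(b) and 4, and dominated convergence, the limit in $L^1(D)$ is $k_\nu\Pi\bar\ell_j$.

*Conclusion.* Take $\nu=\delta_x$. The locally integrable function
$$(v_1,\dots,v_n)\mapsto\int k_{\delta_x}\prod_j\ell_j(v_j)\,d\Lambda$$
on $(0,1)^n$ has integral zero over every compact box with pairwise disjoint sides. So it vanishes almost everywhere. Therefore $k_{\delta_x}\Lambda$ annihilates all polynomials in the bounded functions $\int_J\ell\,ds$, where $J\subset(0,1)$ is a compact interval with rational endpoints.

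By Lemma 2, these countably many Borel functions separate the points of a Borel set of full $D$-measure. They therefore generate its Borel $\sigma$-field. The monotone class theorem gives $k_{\delta_x}\Lambda=0$, so $\Lambda=0$. □

*Proof of Theorem 2.* Choose $(x,e)$ by Lemma 1. By Lemma 3(b), continuity of translation in $L^1$, and a diagonal argument, there is a sequence $\epsilon\to0$ along which
$$\frac{Q_h(s)-Q(s)}{\epsilon}\to0,\qquad\frac{Q_g(s+i\epsilon)-Q(s)}{\epsilon}\to M_\xi(s)+iQ'(s) \tag{14}$$
for all $\xi$ and $i$ and for $(D\otimes ds)$-almost every $(\mu,s)$.

By Fubini's theorem, there is a set $S$ of levels of full measure such that, at each $s\in S$, the following hold for $D$-almost every bag: (14), Lemma 4, uniqueness of the quantiles involved, shielding for small $\eta$, and $Q'(s)=0$ if $s$ is singular.

*Products at distinct levels.* Let $\ell_1,\dots,\ell_n$ be features at levels $s_1<\dots<s_n$ in $S$, and put $s_{n+1}=1$. Let $E$ be a Borel set of bags with two properties:

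1. Every bag in $E$ is $\eta$-shielded on each $(s_j,s_{j+1})$.
2. If $\ell_j$ is a $P$-feature, then $\ell_1\cdots\ell_{j-1}$ vanishes on the bags in $E$ for which $s_j$ is singular.

We show by induction that $k_\nu\ell_1\cdots\ell_j$ is a limit in measure on $E$ of elements of $V$, for every $\nu\in\mathcal N(s_{j+1},\eta)$. Take $\Pi=\ell_1\cdots\ell_{j-1}$ and $s=s_j$. Let $\epsilon\to0$ and then $\tau\to0$. By Lemma 4, (12) and (14), the functions $F^\circ$ and $(F-F^\circ)/\epsilon$ have the limits in measure
$$k_\nu\Pi\,Q,\qquad k_\nu\Pi\,(M_\xi+iQ'),\qquad k_\nu\Pi\,P_{\xi,K}.$$
The last limit is needed only when $\ell_j$ is a $P$-feature, and then property 2 covers the singular levels. Subtracting the case $i=0$ from the case $i=1$ gives the feature $Q'$. This completes the induction.

*Arbitrary products.* Send each level to the list of all its features, together with the indicator that it is singular. Regard the entries as random variables under $D$. This is a measurable map into a countable product of copies of the separable metric space $L^0(D)$. After removing a null set from $S$, every neighborhood of the image of any $s\in S$ has a preimage of positive measure.

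Consider any product of functions $Q(s)$, $M_\xi(s)$ and $Q'(s)P_{\xi,K}(s)$ with levels in $S$, allowing repetitions. We can move its factors to distinct levels in $S$ while changing the product arbitrarily little in probability. For each pair $Q'P$, we give $Q'$ the smaller of the two new levels. With probability arbitrarily close to one, these two levels are both regular or both singular, and then property 2 holds. For small $\eta$, property 1 also holds with probability arbitrarily close to one.

Taking $\nu=\delta_x$, we conclude that the closure of $V$ in $D$-probability contains $k_{\delta_x}$ times every polynomial in these functions. By the Weierstrass theorem, such polynomials are dense in $L^0(\mathcal G)$, where $\mathcal G$ is the $\sigma$-field the functions generate.

*Conclusion.* Draw two bags $\mu,\mu'$ with law $D$, conditionally independent and identically distributed given $\mathcal G$. Each generating function agrees on them almost surely. By Fubini's theorem and Lemma 2, $\mu=\mu'$ almost surely. For a bounded Borel function $f$, it follows that
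$$\mathrm E\,(f-\mathrm E[f\mid\mathcal G])^2=\tfrac12\,\mathrm E\,(f(\mu)-f(\mu'))^2=0.$$
So $\mathcal G$ is the whole Borel $\sigma$-field up to null sets. Since $k_{\delta_x}>0$, the first assertion follows.

For the second, take a countable dense subset of $C(\mathscr P(\mathcal X))$. Approximate each member almost surely by a sequence in $V$. Egorov's theorem and inner regularity give a compact set $\mathcal K$ with $D(\mathcal K)>1-\delta$ on which all these sequences converge uniformly. By Tietze's theorem, $V$ is dense in $C(\mathcal K)$. □

### 3.6 Relationship to Prior Work

**Hilbertian kernels.** Christmann and Steinwart [2010] prove universality for kernels that factor through a Hilbert space. Results of this kind cover Wasserstein kernels on the line [Bui *et al.*, 2018], sliced Wasserstein kernels [Meunier *et al.*, 2022], and kernels on regularized transport potentials [Bachoc *et al.*, 2023]. Tanguy [2025] builds universal kernels on any compact metric space by first mapping it into $\ell^2$. None of these results concerns $e^{-\gamma W}$ for $d\ge2$.

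**Indefinite kernels and landmarks.** Gardner *et al.* [2018] study when EMD kernels are definite. Rakotomamonjy *et al.* [2018] learn from Wasserstein distances to landmarks, following Balcan *et al.* [2008]. Their guarantees assume that the distance is good for the task. Theorem 2 needs no assumption on the task, but it gives no bound on the margin.

**Ingredients.** Separating scales to make transport proceed by successive sorting is the idea behind the Knothe limit of Carlier *et al.* [2010]. Computing prices from quantiles of nested sets is related to Chiappori *et al.* [2017]. Lemma 1(b) is a version, for cones, of the link between singular projections and almost sure injectivity proved for orthogonal projections by Tasso [2025]. Its proof uses the classical averaging argument for projections [Mattila, 1995]. Lemma 3(b) is a case of differentiating a rearrangement [Mossino and Temam, 1981].

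## 4 Consequences for Learning Bag Labels

An arbitrarily small amount of instance noise gives uniform universality on all bags.

**Corollary 1.** *Let $\kappa$ be the uniform distribution on any ball centered at the origin. The functions $\mu\mapsto k_\nu(\mu*\kappa)$, with $\nu$ a landmark, span a uniformly dense subspace of $C(\mathscr P(\mathcal X))$.*

*Proof.* The Fourier transform of $\kappa$ is analytic, hence nonzero almost everywhere. So $\mu\mapsto\mu*\kappa$ is a continuous injection, and thus a homeomorphism onto its compact image. That image consists of bags with uniformly bounded densities on a slightly larger compact set. Theorem 1 applies. □

Without noise, Theorem 2 suffices for consistency. Let $(\mu,Y)$ have any distribution on $\mathscr P(\mathcal X)\times\{-1,+1\}$, with Bayes risk $R^*$. The learner receives $n$ independent labeled bags. Each bag, including the test bag, is observed as the empirical distribution $\hat\mu$ of $m_n$ instances. Given $(\mu,Y)$, these instances are independent draws from $\mu$.

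**Corollary 2.** *Fix $\gamma$ and a sequence $\nu_1,\nu_2,\dots$ that is dense among the landmarks. Let $\hat f_n$ minimize the number of training errors of $\operatorname{sign}f$ over $f\in\operatorname{span}\{k_{\nu_1},\dots,k_{\nu_{N_n}}\}$. If $m_n\to\infty$, $N_n\to\infty$ and $N_n\log n/n\to0$, then*
$$\Pr\big(\operatorname{sign}\hat f_n(\hat\mu)\ne Y\big)\to R^*.$$

*Proof.* Fix $\delta>0$. By Theorem 2 and continuity in the landmarks, some finite combination $f$ of the $k_{\nu_j}$ is within $1/2$ of a Bayes classifier outside a set of probability $\delta$. Since $f$ is continuous and $\hat\mu\to\mu$ in probability, its risk on sampled bags is at most $R^*+\delta+o(1)$.

The classifiers considered have VC dimension at most $N_n$. Their expected uniform deviation between training error and risk is therefore $O(\sqrt{N_n\log n/n})$ [Devroye *et al.*, 1996]. So the risk of $\hat f_n$ is at most $R^*+\delta+o(1)$. It is at least $R^*$, because $\hat\mu$ and $Y$ are conditionally independent given $\mu$. □

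This covers every GMI concept of Doran *et al.* [2016] on a compact subset of $\mathbb R^d$, $d\ge2$, with or without label noise.

## 5 Conclusion

We have answered the universality question for the Euclidean EMD kernel affirmatively in two senses, at every fixed bandwidth and in every dimension $d\ge2$. Its expansions are uniformly dense on compact sets of bags with uniformly bounded densities, and they are dense in probability under every distribution over bags. The second property yields Bayes consistency.

The results are qualitative: they do not bound the number of landmarks or the size of the coefficients. Corollary 2 concerns empirical risk minimization, not a particular support vector machine solver. We also have not proved uniform density on all of $\mathscr P(\mathcal X)$ without noise. The obstacle for our method is that no single $\eta$ shields bags with arbitrarily tight clusters of instances.
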